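# On Erroneous Help and Graph Homomorphisms in Reliable and Refutable Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inductive inference machines that receive possibly erroneous help and must nevertheless be reliable, or refute every function outside the target class. Errors are modelled by arbitrary finite channels. The target is a sequence of classes of recursive functions with a recursive bound on their programs. The machine knows the number of the class and gets one help word per class. In this setting, one channel can always be replaced by another exactly when there is a homomorphism from the distinguishability graph of the first to that of the second. For finite identification, triples take the place of edges. Hence the number of correct help words needed to replace a channel is a chromatic number, which can be arbitrarily larger than the number of messages the channel can transmit. For reliable and refutable identification of $\{0,1\}$-valued functions in the limit, we show that the gap is absent and at most quadratic, respectively.

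**Keywords and phrases** inductive inference, reliability, refutability, nonconstructive computation, erroneous help, graph homomorphism

## 1 Introduction

In Gold's model [8], a machine reads the values of a recursive function and has to converge to a program for it. A *reliable* machine never converges to a wrong program (Blum and Blum [3], Minicozzi [17]). A *refuting* machine announces after finitely many steps that its input lies outside the target class (Mukouchi and Arikawa [18]). A *nonconstructive* machine also receives a help word. Freivalds and Zeugmann [7] and Jain, Stephan and Zeugmann [10] have measured how much correct help various learning problems need, and [13] compares help with randomness.

Kucevalovs [12] observed that two things can be wrong in this setting: the input may be a non-member, and the help may contain errors. He showed that a machine can cope with either fault. He left open the situation in which both occur, and asked for the hierarchy of the resulting identification classes.

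We study this situation for all finite error models at once. The obvious approach is to protect the help by an error-correcting code, decode it, and run a machine that expects correct help. The question is whether anything better is possible.

The answer is that help can be useful although it cannot be decoded, and its usefulness can be described exactly. Join two help words by an edge if errors can never turn them into the same word. The number of decodable messages is the clique number $\omega$ of this graph. Our main result, Theorem 5, concerns sequences of classes with recursively bounded programs, where the machine knows the number of the class. It says that error models are then ordered exactly as their graphs are ordered by homomorphisms. The table gives the number of correct help words that can replace an error model. Here $\chi_2$ is the chromatic number and $\chi_3$ is its analogue for triples.

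| Type of identification | Functions | Correct words |
|---|---|---|
| reliable or refutable, in the limit | arbitrary | exactly $\chi_2$ |
| finite, with or without refutation | arbitrary | exactly $\chi_3$ |
| reliable, in the limit | $\{0,1\}$-valued | $\omega$ suffice |
| refutable, in the limit | $\{0,1\}$-valued | $\omega(\omega+1)/2$ in the worst case |

For example, if an adversary may flip 30% of an $\ell$-bit word, fewer than three bits can be decoded. Yet it may take about $0.118\,\ell$ correct bits to replace this word.

In the model of [12], the classes are the initial parts of one class in a numbering. There our separations hold for increasing error models of small polynomial size, in a suitable Gödel numbering, with an arbitrarily slowly growing amount of correct help added (Theorem 9). For reliable identification some such loss is unavoidable (Theorem 10). For the class of all recursive functions in a Kolmogorov numbering, only decodable help counts, and refutation needs exponentially more bits than reliability (Theorem 12).

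The closest earlier work concerns teams of machines [21], in particular asymmetric teams [1, 2]. There the successful members may change with the input function, and in the limit a team with $p$ successful members out of $q$ is equivalent to one with a single successful member out of $\lfloor q/p\rfloor$. Here one help word serves a whole class, and the corresponding number is $q-2p+2$.

Our simulations use the classical methods of amalgamation [6] and voting [5]. The graph of a channel goes back to Shannon [25], and homomorphisms of such graphs occur in source–channel coding [19]. The conditions on pairs and triples resemble the conditions $Q^2$ and $Q^3$ of secure computation [9]. To our knowledge, the classification and the diagonalizations behind it are new.

## 2 Preliminaries

$N$ is the set of nonnegative integers, and logarithms are binary. We fix a Gödel numbering $\varphi$ with running times $\Phi$. The set of total functions among $\varphi_0,\dots,\varphi_n$ is $R_n$, and $R=\bigcup_n R_n$. Functions are total maps $N\to N$ unless they are called partial. Strings are finite sequences over $N$, and $\sigma\subseteq\tau$ means that $\sigma$ is a prefix of $\tau$. We write $f[k]$ for $(f(0),\dots,f(k-1))$.

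A *machine* $M$ is a recursive map from strings to $N\cup\{?,\#\}$ which, having output $\#$ on a string, outputs $\#$ on all its extensions. We use the following terms.

- $M$ *converges* on $f$ to $e\in N$ if $M(f[k])=e$ for almost all $k$.
- $M$ *EX-identifies* $f$ if it converges on $f$ to a program for $f$.
- $M$ *FIN-identifies* $f$ if, in addition, it outputs no other number on $f$.
- $M$ *refutes* $f$ if it outputs $\#$ on a prefix of $f$.
- $M$ *moves* at a string $\sigma b$, where $b\in N$, if $M(\sigma b)\notin N$ or $M(\sigma b)\ne M(\sigma)$.

Thus $M$ converges on $f$ iff it moves at only finitely many prefixes of $f$. We use the classical notion of reliability: $M$ is *reliable* if it EX-identifies every function on which it converges.

For $V\subseteq R$ we consider four *types* $X$ of identification. The machine $M$

- *RelEX-identifies* $V$ if it is reliable and EX-identifies every $f\in V$;
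- *RefEX-identifies* $V$ if it EX-identifies every $f\in V$ and refutes all other functions;
- *FIN-identifies* $V$ if it FIN-identifies every $f\in V$;
- *RefFIN-identifies* $V$ if it FIN-identifies every $f\in V$ and refutes all other functions.

A possibly partial algorithm can be turned into a machine by *delaying* it. We reproduce its outputs in order, skipping none, and repeat the last output (initially $?$) while waiting for the next. For total algorithms this preserves all four types. So we may ignore non-termination caused by unsuitable help. Moreover, there is a uniformly recursive list of families $(N^e_{n,z})_{n,z}$, $e\in N$, containing a delayed copy of every uniformly recursive family of machines.

We need two classical constructions, amalgamation [6] and identification by enumeration [3, 8], in the following form. A *committee* is a finite set of machines.

▶ **Lemma 1.**

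*(a) From a recursive list of committees one can compute a machine $M$ which converges on $f$ iff all members of some committee converge on $f$. If there is such a committee, and every such committee has a member that EX-identifies $f$, then $M$ EX-identifies $f$.*

*(b) From a program for $T\in R$ one can compute a reliable machine which EX-identifies every total $\varphi_e$ with $\Phi_e(x)\le T(x)$ for almost all $x$.*

**Proof.** (a) On $f[k]$, find the least pair $\langle i,t\rangle\le k$ with $t<k$ such that no member of committee $i$ moves at $f[t+1],\dots,f[k]$. If there is none, output $?$. Otherwise let $E$ consist of those current outputs of the members which are not seen, within $k$ steps, to contradict $f[k]$. Output a program that runs the programs in $E$ in parallel and returns the first value found. Pad it so that it depends injectively on $(i,t,E)$.

The outputs converge iff some pair is never discarded. In that case no program in the final set $E$ contradicts $f$. If one of them computes $f$, so does the output.

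(b) For each pair $(e,c)$, take the recursive function that equals $\varphi_e(x)$ if $\Phi_e(x)\le T(x)+c$, and $0$ otherwise. On $f[k]$, conjecture the earliest of the first $k$ such functions that extends $f[k]$. Output $?$ if there is none. ■

## 3 Nonconstructive identification through a channel

▶ **Definition 2.** A *channel* $\Gamma=(W,Y,B)$ consists of finite nonempty sets $W$ and $Y$, and a nonempty set $B(w)\subseteq Y$ for each $w\in W$. We call $B(w)$ the *ball* of $w$. If the help word $w$ is sent, any $y\in B(w)$ may be received.

The noiseless channel $K_k$ has $W=Y=\{1,\dots,k\}$ and $B(w)=\{w\}$. The channel $\Gamma\times K_k$ has the balls $B(w)\times\{c\}$, where $w\in W$ and $1\le c\le k$.

We allow the channel to depend on a parameter $n$. All sequences $\Gamma=(\Gamma_n)$ of channels are assumed to be recursive, and a single channel is identified with the constant sequence.

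▶ **Definition 3.** A *task* is a sequence $(U_n)$ of classes such that $U_n\subseteq R_{g(n)}$ for some $g\in R$ and all $n$. The task belongs to $X[\Gamma]$ if there is a uniformly recursive family of machines $M_{n,y}$ such that

$$\forall n\ \exists w\in W_n\ \forall y\in B_n(w):\quad M_{n,y}\ X\text{-identifies } U_n. \tag{1}$$

We call a ball $B_n(w)$ as in (1) *correct*. Nothing is required of $M_{n,y}$ for other $y$.

For a class $U\subseteq R$ and a Gödel numbering $\psi$, let $U^\psi$ be the task with $U_n=U\cap\{\psi_0,\dots,\psi_n\}$. This corresponds to the F-nonconstructivity of [12], except that our machine is told $n$.

Plain EX-identification needs no help for any task, because an upper bound on a program suffices for it [6]. This is why it is not among our four types.

## 4 Application of graph homomorphisms

Call two words of $W$ *adjacent* if their balls are disjoint. This defines the *distinguishability graph* of $\Gamma$. Its clique number $\omega(\Gamma)$ is the largest number of pairwise disjoint balls.

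▶ **Definition 4.** Let $\Gamma=(W,Y,B)$ and $\Delta=(W',Z,D)$ be channels, and let $r\in\{2,3\}$. A map $h:W\to W'$ is an *$r$-homomorphism* if, for all $w_1,\dots,w_r\in W$, not necessarily distinct,

$$\bigcap_{i=1}^r B(w_i)=\varnothing\quad\Longrightarrow\quad\bigcap_{i=1}^r D(h(w_i))=\varnothing. \tag{2}$$

We write $\Gamma\to_r\Delta$ if such a map exists. The least $k$ with $\Gamma\to_r K_k$ is $\chi_r(\Gamma)$.

A 2-homomorphism is a homomorphism of the distinguishability graphs, and $\chi_2$ is the chromatic number. Always $\omega\le\chi_2\le\chi_3$. We give four examples.

1. *Additive errors.* If the balls are intervals of integers, as for the errors considered in [12], then some $\omega$ points meet all of them. Hence $\omega=\chi_2=\chi_3$, and these errors do not reveal the difference between the three numbers.

2. *Arbitrary graphs.* For a finite graph $G$, let $W$ be its vertex set and $Y$ the family of its nonempty independent sets of size at most 3. Let $B(w)$ consist of the sets containing $w$. For these channels and both values of $r$, we have $\Gamma_G\to_r\Gamma_H$ iff there is a homomorphism $G\to H$.

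3. *Random help.* Let $|Y|=q$, and let the balls be all $p$-element subsets of $Y$. Then (1) says that, for a uniformly random $y$, the machine $M_{n,y}$ $X$-identifies $U_n$ with probability at least $p/q$. Here $\omega=\lfloor q/p\rfloor$. By Lovász's theorem [16], $\chi_2=q-2p+2$ if $2p\le q$. By Sarkaria's theorem ([24], see also [14]), $\chi_3=q-\lceil 3p/2\rceil+2$ if $3p\le 2q$.

4. *Bit errors.* Let $W=Y=\{0,1\}^\ell$, and let $B(w)$ be the Hamming ball of radius $d=\lfloor\delta\ell\rfloor$, where $0<\delta<1/2$ is a fixed rational. Let $v$ be the size of a ball. A set of diameter at most $2d$ has at most $v$ elements [11], so $\chi_2\ge 2^\ell/v$. A random choice of $\lceil \ell 2^\ell/v\rceil$ words meets every ball with positive probability, so $\chi_3\le\lceil \ell 2^\ell/v\rceil$. With the binary entropy $H$, we get
$$\log\chi_r=(1-H(\delta))\,\ell+O(\log\ell). \tag{3}$$
For $\delta>1/4$, however, Plotkin's bound [22] gives $\omega\le 4\delta/(4\delta-1)$.

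## 5 Results

### 5.1 The hierarchy

Throughout, $r=2$ if $X$ is RelEX or RefEX, and $r=3$ if $X$ is FIN or RefFIN.

▶ **Theorem 5.** *For each of the four types $X$ and all recursive sequences of channels $\Gamma$ and $\Delta$,*

$$X[\Gamma]\subseteq X[\Delta]\quad\Longleftrightarrow\quad \Gamma_n\to_r\Delta_n\ \text{ for almost all } n.$$

The proof rests on two lemmas about single channels $\Gamma=(W,Y,B)$ and $\Delta=(W',Z,D)$.

▶ **Lemma 6.** *From an $r$-homomorphism $h$ of $\Gamma$ to $\Delta$ and machines $M_y$, $y\in Y$, one can compute machines $M'_z$, $z\in Z$, with the following property. Whenever all $M_y$ with $y\in B(w^*)$ $X$-identify a class $V$, so do all $M'_z$ with $z\in D(h(w^*))$.*

**Proof.** Put $\mathcal F_z=\{B(w): z\in D(h(w))\}$. By (2), any $r$ balls of $\mathcal F_z$ have a common member. If $z\in D(h(w^*))$, then $\mathcal F_z$ contains $B^*=B(w^*)$. We identify $y$ with $M_y$.

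For the refuting types, $M'_z$ refutes as soon as all members of some ball of $\mathcal F_z$ have refuted. On $f\notin V$ this happens because of $B^*$. On $f\in V$ it never happens, because every ball of $\mathcal F_z$ meets $B^*$.

For RelEX and RefEX, the conjectures are given by Lemma 1(a), with the balls of $\mathcal F_z$ as committees. Each committee contains a member of $B^*$, which is reliable. On $f\in V$ all members of $B^*$ converge. So $M'_z$ is reliable and EX-identifies every $f\in V$.

For FIN and RefFIN, $M'_z$ waits until every member $y$ of some ball $B_1\in\mathcal F_z$ has output a first number $e_y$. It then conjectures the following program. On argument $x$, search for a ball $B_2\in\mathcal F_z$ such that all $\varphi_{e_y}(x)$ with $y\in B_1\cap B_2$ are defined and equal, and return their value. For $f\in V$ the search ends, since $B_2=B^*$ qualifies. The value is $f(x)$, since $B_1\cap B_2\cap B^*\ne\varnothing$. ■

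The next lemma says that homomorphisms are the only way to replace one channel by another. The parameters $t$ and $I$ will be needed in Theorem 9.

▶ **Lemma 7.** *Let $\Gamma\not\to_r\Delta$. From $\Gamma$, $\Delta$, a number $t$ and machines $N_z$, $z\in Z$, one can compute*

- *programs for partial functions $f_a$, $a\in A$, with $f_a(0)=t$ and $|A|\le 2|W|^3|Z|$, and*
- *machines $M^I_y$ for $y\in Y$ and $I\subseteq A$,*

*such that the following holds for some $w^*\in W$ and some class $V$ of total functions among the $f_a$.*

1. *For all $y\in B(w^*)$ and $I\subseteq A$, the machine $M_y^I$ $X$-identifies $V\cap\{f_a:a\in I\}$.*
2. *Every ball of $\Delta$ contains a $z$ such that $N_z$ $X$-identifies no class $V'$ with $\{f\in V':f(0)=t\}=V$.*

**Proof.** Let $W=\{1,\dots,q\}$. We give three constructions. The first two share the following framework.

We build strings $\sigma_a$ in stages $s=1,2,\dots$, and $f_a$ is the union of the values taken by $\sigma_a$. The stages are grouped into phases $1,\dots,q$. A phase opens with a stage $s$ in which the symbol $s$ is appended to every string. We write $\sigma_a^\circ$ for the result. In the remaining stages of the phase, each $a$ has one of three roles.

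- If $a$ is *growing*, a zero is appended to $\sigma_a$ at every stage.
- If $a$ is *frozen*, $\sigma_a$ does not change until the phase closes.
- If $a$ is *fading*, $\sigma_a$ does not change until the next phase opens.

A phase closes when a certain search succeeds. At that moment the strings that are not fading may be extended.

Say that $a$ *rejects* a function $f$ if, at some stage $s$, either $\sigma_a\not\subseteq f$, or $a$ is fading and $f(|\sigma_a|)<s$. A machine reading $f$ can detect this. Suppose that some phase never closes. Then:

- If $a$ is fading in that phase, it rejects every function.
- If $a$ is growing in that phase, $f_a$ is total and is the only function that $a$ does not reject. Indeed, whenever $a$ was fading at an earlier stage $s$, the next symbol appended to $\sigma_a$ was a stage number greater than $s$.

Fading lets a machine refute all extensions of a string in the limit, while at each stage some extension remains available. It requires unbounded function values.

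**The type RefEX.** Let $A=W$, and start with $\sigma_a=(t,a)$. In phase $i$, the word $i$ is growing, the words adjacent to $i$ are frozen, and all others are fading. We search for $v\in W'$ and strings $\tau_j\supseteq\sigma_j$, one for each frozen $j$, such that for all $z\in D(v)$

$$N_z(\sigma_i^\circ)\ne\#\qquad\text{and}\qquad N_z(\tau_j)=\#\ \text{ for all frozen } j. \tag{4}$$

When these are found, we put $h(i)=v$, replace each frozen $\sigma_j$ by $\tau_j$, and close the phase.

Suppose that all phases close, and let $i<j$ be adjacent. From the end of phase $i$ on, all members of $D(h(i))$ output $\#$ on $\sigma_j$. No member of $D(h(j))$ does so when phase $j$ opens. So the two balls are disjoint, and $h$ is a 2-homomorphism, contrary to the assumption.

Hence some phase $i$ never closes. Put $w^*=i$ and $V=\{f_i\}$. On input $f$, the machine $M^I_y$ conjectures $f_a$ for $a=f(1)$, if this lies in $A$. It refutes once all $a\in I$ with $y\in B(a)$ have rejected $f$. If $y\in B(i)$, then every $a\ne i$ with $y\in B(a)$ is fading in phase $i$. This proves property 1.

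If property 2 failed for a ball $D(v)$, no member of it would refute $f_i$. All its members would refute $\sigma_j0^\infty$ for every frozen $j$. Then (4) would have a solution, and phase $i$ would close.

**The types FIN and RefFIN.** Consider the triples $\rho=(i,j,k)$ with $i<j\le k$ and $B(i)\cap B(j)\cap B(k)=\varnothing$. Let $A$ consist of the pairs $(\rho,0)$ and $(\rho,1)$, and start both strings as $(t,\rho)$. The pair $(\rho,0)$ is growing in phases $i$ and $j$. The pair $(\rho,1)$ is growing in phases $i$ and $k$. In all other phases they are fading.

The two strings are equal until phase $i$ closes. At that moment let $x_\rho$ be their length, and append $b$ to $\sigma_{(\rho,b)}$ for $b=0,1$.

In phase $p$ we search for $v\in W'$ with the following property. For every $z\in D(v)$ and every growing $a$, the machine $N_z$ has output a number on a prefix of the current $\sigma_a$, and the first such number $e$ satisfies $\sigma_a^\circ\subseteq\varphi_e$. When $v$ is found, we put $h(p)=v$ and close the phase.

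Suppose that all phases close. Let $\rho=(i,j,k)$ be one of our triples, and suppose that $z\in D(h(i))\cap D(h(j))\cap D(h(k))$. By the end of phase $i$, the machine $N_z$ has output its first number $e$ on the common part of the two strings. Phase $j$ gives $\varphi_e(x_\rho)=0$, and phase $k$ gives $\varphi_e(x_\rho)=1$. So no such $z$ exists. Every set of at most three words whose balls have no common member can be written as one of our triples. Thus $h$ is a 3-homomorphism, contrary to the assumption.

Hence some phase $p$ never closes. Put $w^*=p$, and let $V$ consist of the $f_a$ with $a$ growing in phase $p$. These are all the total $f_a$. If all members of a ball of $\Delta$ FIN-identified $V$, the phase would close. This proves property 2 for both types.

The machine $M^I_y$ refutes $f$ once all $a\in I$ have rejected it. If $f(1)=\rho=(i,j,k)$, it chooses its conjecture as follows.

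- If $y\in B(i)\cap B(j)$, it conjectures $f_{(\rho,0)}$.
- If $y\in B(i)\setminus B(j)$, it conjectures $f_{(\rho,1)}$.
- If $y\notin B(i)$, it waits until phase $i$ closes, reads $b=f(x_\rho)$, and conjectures $f_{(\rho,b)}$ if $b\le 1$.

Let $y\in B(p)$ and $f=f_{(\rho,b)}$, where $(\rho,b)$ is growing in phase $p$. If $p=i$, then $y\in B(i)$ and both candidates equal $f$. If $p>i$ and $y\notin B(i)$, the third rule is correct.

It remains to consider $p>i$ and $y\in B(i)$. For $b=0$ we have $p=j$, and the first rule applies. For $b=1$ we have $p=k$. Then $y\notin B(j)$ by the choice of $\rho$, and the second rule applies. This proves property 1 for RefFIN, and hence for FIN.

**The type RelEX.** A reliable machine never commits itself at a finite stage, so a different argument is needed. Let $A=W\times Z$.

Suppose that an index $e$ of r.e. sets of strings $T_w$, $w\in W$, is given. Define $f_{w,z}$ in rounds, starting with $\sigma=(t,\langle w,z\rangle)$. In each round, search for a nonempty $\tau\in T_w$ such that $N_z$ moves at $\sigma\tau$, and replace $\sigma$ by $\sigma\tau$. If $f_{w,z}$ is total, then $N_z$ does not converge on it.

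Say that $z$ *serves* $w$ if $f_{w,z}$ is not total, while $f_{u,z}$ is total for every $u$ adjacent to $w$. No $z$ serves two adjacent words. If every $w$ were served by all members of some ball of $\Delta$, we would have a 2-homomorphism. So there is a least word $w(e)$ for which no such ball exists.

The function $e\mapsto w(e)$ is total and recursive in $\varnothing''$. Hence there is a recursive predicate $P$ with

$$u\text{ is adjacent to }w(e)\quad\Longleftrightarrow\quad\exists c\,\forall x\,\exists b\ P(e,u,c,x,b). \tag{5}$$

Let $S^e_u$ consist of the empty string and all strings $(c,b_0,\dots,b_{m-1})$, $m\ge0$, such that for each $x<m$ some $b\le b_x$ satisfies $P(e,u,c,x,b)$. These sets are uniformly decidable trees. If the right side of (5) holds, $S^e_u$ has infinitely many recursive infinite paths. Otherwise it has no infinite path at all.

By the recursion theorem we can compute an $e$ for which $T_u=S^e_u$ for all $u$. Fix this $e$, put $w^*=w(e)$, and let $V$ consist of the total functions among the $f_{w^*,z}$.

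*Property 2.* Every ball of $\Delta$ contains a $z$ that does not serve $w^*$. If $f_{w^*,z}$ is total, then $N_z$ fails on a member of $V$. Otherwise $f_{u,z}$ is not total for some $u$ adjacent to $w^*$. Let $\sigma$ be the string at which its construction stops. For every infinite path $\pi$ of $T_u$, the machine $N_z$ converges on $\sigma\pi$ to the same number $N_z(\sigma)$. There are at least two such paths, so $N_z$ is not reliable.

*Property 1.* The machine $M^I_y$ does not depend on $I$. It refutes $f$ unless $f[2]=(t,\langle w,z\rangle)$ with $y\in B(w)$ and $z\in Z$. In that case it conjectures $f_{w,z}$ and follows the rounds of its construction.

In a round with current string $\sigma\subseteq f$, it looks for the shortest nonempty $\tau$ with $\sigma\tau\subseteq f$ such that $\tau\notin T_w$ or $N_z$ moves at $\sigma\tau$. If $\tau\notin T_w$, it refutes. Otherwise the search in this round of the construction must succeed. The machine waits for the resulting string, refutes if that is not a prefix of $f$, and otherwise goes to the next round.

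Since $T_w$ is closed under prefixes, a total $f_{w,z}$ is never refuted by this procedure. If $y\in B(w^*)$, then $w$ is not adjacent to $w^*$, so $T_w$ has no infinite path and every round ends. Hence $f$ is refuted or equals $f_{w,z}$. So $M^I_y$ is reliable and identifies every member of $V$. ■

**Proof of Theorem 5.** Suppose that $\Gamma_n\to_r\Delta_n$ for almost all $n$. For these $n$, find a homomorphism by exhaustive search and apply Lemma 6. The finitely many remaining classes $U_n$ are finite, so they are RefFIN-identifiable without help.

Otherwise, let $n_0<n_1<\cdots$ list the recursive set of those $n$ with $\Gamma_n\not\to_r\Delta_n$. For $n=n_e$, apply Lemma 7 with $t=0$ to the machines $N^e_{n,z}$, and put $U_n=V$. For all other $n$ put $U_n=\varnothing$. The programs of the $f_a$ are computed from $n$, so this is a task. It lies in $X[\Gamma]$ by property 1 with $I=A$, and outside $X[\Delta]$ by property 2. ■

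▶ **Corollary 8.** *Let $X$ be one of the four types, and let $k\ge1$ be a recursive function.*

1. *$X[\Gamma]\subseteq X[K_k]$ iff $k(n)\ge\chi_r(\Gamma_n)$ for almost all $n$.*
2. *$X[K_k]\subseteq X[\Gamma]$ iff $k(n)\le\omega(\Gamma_n)$ for almost all $n$.*
3. *Every countable partial order embeds into the classes $X[\Gamma]$ with constant $\Gamma$, ordered by inclusion.*
4. *For constant channels given by lists of their balls, deciding $X[\Gamma]\subseteq X[\Delta]$ is NP-complete.*

**Proof.** The first two statements are special cases of Theorem 5. For the others use Example 2. Every countable partial order embeds into the homomorphism order of finite graphs [23], and $\Gamma_G\to_r K_3$ holds iff $G$ is 3-colourable. ■

By Example 3, some task can be solved with probability $0.49$ from $\ell$ random bits, but not with fewer than $\ell-6$ bits of correct help. For RelEX and RefEX, a probability above $1/2$ gives $\chi_2=1$, so no help is needed. By (3), replacing $\ell$ bits with a fraction $\delta<1/2$ of adversarial errors takes $(1-H(\delta))\ell+O(\log\ell)$ correct bits in the worst case.

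### 5.2 Initial parts of one class

In a task $U^\psi$, the help for $n$ must also serve all earlier classes. The separations survive with a small loss.

▶ **Theorem 9.** *Let $X$ be one of the four types, and let $\Gamma_m\to_r\Gamma_n$ whenever $m\le n$. Suppose that infinitely many $n$ satisfy*

$$\Gamma_n\not\to_r\Delta_{2n}\qquad\text{and}\qquad 2|W_n|^3|Z_{2n}|\le n, \tag{6}$$

*where $W_n$ is the input set of $\Gamma_n$ and $Z_{2n}$ is the output set of $\Delta_{2n}$. Then for every recursive, nondecreasing, unbounded function $s\ge1$, there are a Gödel numbering $\psi$ and a class $U\subseteq R$ with $U^\psi\in X[\Gamma\times K_s]\setminus X[\Delta]$.*

**Proof.** Choose a recursive sequence of numbers $n_j$ satisfying (6), with $n_{j+1}>2n_j$ and

$$s(n_j)\ge 2\prod_{i<j}\big(|W_{n_i}|+1\big). \tag{7}$$

Let $e(j)$ be the exponent of 2 in $j+1$. At *level* $j$, apply Lemma 7 with $t=j$ to $\Gamma_{n_j}$, $\Delta_{2n_j}$ and the machines $N^{e(j)}_{2n_j,z}$. Let $w_j$ and $V_j$ be the resulting word and class.

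In the numbering $\psi$, give the functions $f_a$ of level $j$ distinct indices in $(n_j,2n_j]$. Give $\varphi_i$ the index $2n_{i^2}+1$. All other $\psi_m$ are nowhere defined. Then $\psi$ is a Gödel numbering.

Call $j$ *clean* if no $i$ with $i^2<j$ has $\varphi_i(0)=j$. For clean $j$, the only indices $m\le 2n_j$ with $\psi_m(0)=j$ are those of level $j$. At most $\sqrt J+1$ numbers $j\le J$ are not clean. The $j$ with a given value of $e(j)$ have positive density, so every $e$ occurs at a clean level.

Let $U$ be the union of the $V_j$ with $j$ clean. Property 2 of Lemma 7 gives $U^\psi\notin X[\Delta]$.

For $n\le n_0$ we have $U_n=\varnothing$. Let $n_j<n\le n_{j+1}$, and let $I$ be the set of those $a$ of level $j$ that received an index at most $n$. Then $U_n$ is the union of the $V_i$ with clean $i<j$ and, if $j$ is clean, of $V_j\cap\{f_a:a\in I\}$.

By (7), the noiseless part of the help can say which levels $i\le j$ are clean, and can name $w_i$ for each clean $i<j$. The machine refutes $f$ unless $f(0)$ is a clean level $i\le j$. For $i<j$, it runs a machine $M^A_y$ of level $i$, with $y$ in the ball of $w_i$. For $i=j$, it uses the machines $M^I_y$ of level $j$, transferred from $\Gamma_{n_j}$ to $\Gamma_n$ by Lemma 6. ■

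For example, let $\Gamma_n$ carry all binary words of length at most $\ell(n)=\lfloor\frac15\log (n+1)\rfloor$, with a fraction $\delta<1/2$ of errors. For large $m$, let $\Delta_m$ be noiseless with $\chi_r(\Gamma_{\lfloor m/2\rfloor})-1$ words. Then (6) holds for all large $n$. We obtain a class that is identifiable from these erroneous words and $\lceil\log s(n)\rceil$ correct bits, but not from $(1-H(\delta))\ell(n)-O(1)$ correct bits. For $\delta>1/4$ and slowly growing $s$, only $O(\log\ell(n))$ bits of this help are decodable.

The factor $K_s$ cannot be omitted from Theorem 9.

▶ **Theorem 10.** *Let $U_0\subseteq U_1\subseteq\cdots$ be a task in $\mathrm{RelEX}[\Gamma]$, and let $\omega(\Gamma_n)$ be bounded. Then a single machine RelEX-identifies $U=\bigcup_nU_n$ without help.*

**Proof.** Let the machines $M_{n,y}$ satisfy (1). For finite $F\subseteq U$, let $\nu_n(F)$ be the largest number of pairwise disjoint balls of $\Gamma_n$ whose members all converge on every function in $F$. Choose $F$ so that $k=\limsup_n\nu_n(F)$ is minimal. Then $1\le k<\infty$. Choose $n_0$ such that $F\subseteq U_n$ and $\nu_n(F)\le k$ for all $n\ge n_0$.

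Modify $M_{n,y}$ so that it outputs $?$ in place of $\#$, and also on every string of length $m$ if it moves at $f'[m]$ for some $f'\in F$. The modified machine converges on $f$ iff the original converges on all of $F\cup\{f\}$. Apply Lemma 1(a) to the modified machines. The committees are the unions of $k$ pairwise disjoint balls of some $\Gamma_n$ with $n\ge n_0$.

If all members of a committee converge on $f$, one of its balls meets a correct ball, since otherwise $\nu_n(F)>k$. So the committee has a member that EX-identifies $f$, and the resulting machine is reliable. For $f\in U$, minimality gives $\limsup_n\nu_n(F\cup\{f\})=k$. So all members of some committee converge on $f$. ■

### 5.3 Functions with values 0 and 1

Lemma 7 used unbounded function values. For RelEX and RefEX this is essential.

We need a theorem of Felsner [4]. One player presents a partial order of width at most $k$ point by point, and each new point is maximal when it appears. The other player must assign each point to a chain at once and irrevocably. There is an algorithm for the second player that uses at most $\binom{k+1}2$ chains, and the first player can force this number in finitely many moves.

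▶ **Theorem 11.** *Consider only tasks consisting of $\{0,1\}$-valued functions.*

1. *Every such task in $\mathrm{RelEX}[\Gamma]$ lies in $\mathrm{RelEX}[K_k]$, where $k(n)=\omega(\Gamma_n)$.*
2. *Every such task in $\mathrm{RefEX}[\Gamma]$ lies in $\mathrm{RefEX}[K_k]$, where $k(n)=\binom{\omega(\Gamma_n)+1}2$.*
3. *For each $k\ge2$ there are a constant channel $\Gamma$ with $\omega(\Gamma)\le k$ and such a task in $\mathrm{RefEX}[\Gamma]\setminus\mathrm{RefEX}[K_m]$, where $m=\binom{k+1}2-1$.*

**Proof.** Our machines refute on seeing a value greater than 1, so only binary inputs matter. In parts 1 and 2, fix $n$, write $M_y$ for $M_{n,y}$, and let $B^*$ be a correct ball. The constructions are uniform in $n$.

*Part 1.* Let $t_y(x)$ be the least $t>x$ such that, for every binary $\sigma$ of length $t$, one of the following holds:

- $M_y$ moves at a prefix of $\sigma$ of length greater than $x$;
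- $e=M_y(\sigma[x])$ is a number with $\Phi_e(x)\le t$.

If $M_y$ is reliable, then $t_y$ is total by König's lemma. If, moreover, $M_y$ converges to $e$ on a binary function, then $\Phi_e(x)\le t_y(x)$ for almost all $x$.

Let $S=\{y:t_y\text{ is total}\}$, so that $B^*\subseteq S$. The help is the largest number $j$ of pairwise disjoint balls contained in $S$. Let $T(x)$ be the least $t$ for which there are $j$ pairwise disjoint balls whose members all satisfy $t_y(0),\dots,t_y(x)\le t$. Then $T$ is total recursive.

For large $x$ these $j$ balls lie in $S$, so one of them meets $B^*$ by the maximality of $j$. Thus $T(x)\ge\min_{y\in B^*}t_y(x)$ for almost all $x$.

Let $f\in U_n$. The final conjectures of the members of $B^*$ all compute $f$. For almost all $x$, one of them halts on $x$ within $T(x)$ steps. Running them in parallel gives a program for $f$ whose running time is almost everywhere at most $T'(x)$, where $T'$ is defined as follows. The value $T'(x)$ is the largest running time on $x$ of a parallel program for a set $E\subseteq\{0,\dots,x\}$ with $\min_{e\in E}\Phi_e(x)\le T(x)$, or 0 if there is no such set. Apply Lemma 1(b) to the recursive function $T'$.

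*Part 2.* We adapt the delayed copies of enumerations used by Shekhovtsov, Vereshchagin and Zakharov [26] for random enumerations.

Let $S_y$ be the set of binary strings all of whose infinite binary extensions are refuted by $M_y$. By König's lemma, $S_y$ is r.e. Let $S_y^s$ be its finite part enumerated by stage $s$. For $y\in B^*$, the set $S_y$ equals the set $S$ of binary strings that have no extension in $U_n$.

Maintain finite sets $P_y\subseteq S_y$, initially empty, and inspect the balls cyclically. When a ball $B$ is inspected at stage $s$, put $C=\bigcup_{y\in B}P_y$. If $C\subseteq S_y^s$ for all $y\in B$, create a new *point* with ball $B$ and label $C$, and put $P_y=S_y^s$ for all $y\in B$.

Place a point below every later point whose ball meets its own, and take the transitive closure. Labels increase along this order, and each new point is maximal. The balls of an antichain are pairwise disjoint, so the width is at most $\omega(\Gamma_n)$. Run Felsner's algorithm on this order.

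Some $y\in B^*$ lies in the balls of infinitely many points. Otherwise the sets $P_y$, $y\in B^*$, would stabilize at finite subsets of $S$, and every late inspection of $B^*$ would create a point. The labels of the points containing this $y$ are subsets of $S$, and they increase to $S$. Some chain contains infinitely many of these points. They are cofinal in that chain, so the union of its labels is $S$.

The help is the number of this chain. The machine refutes $f$ when a prefix of $f$ appears in one of its labels. Since $U_n$ is finite, this happens exactly for $f\notin U_n$. Meanwhile it EX-identifies the members of $U_n$ from the bound on their programs [6].

*Part 3.* Fix a strategy that forces $m+1$ chains on orders of width at most $k$. Consider all plays against it that use only the chains $1,\dots,m$. The positions in which a point has just been presented form a finite tree $W$. Number the points $1,\dots,L$ in order of presentation. For $v\in W$, let $E_v$ consist of the new point and all points below it.

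Call two nodes *opposed* if one is an ancestor of the other and their new points are incomparable. Let $Y$ consist of the sets $\{u,v\}$ of nodes that are not opposed, where $u=v$ is allowed. Put $B(v)=\{y\in Y:v\in y\}$. Pairwise disjoint balls belong to nodes on one branch whose new points form an antichain. So $\omega\le k$.

Let $c_a=1^a0^\infty$ for $1\le a\le L$. To define $U_n$, start at the root. At a node $v$, wait for a later stage $s$ and a $z\le m$ with

$$\{a: N^n_{n,z}(c_a[s])=\#\}=E_v.$$

Then assign the new point to chain $z$ and go to the next node. This move is legal, because the set on the left only grows with $s$. The tree is finite, so we wait forever at some node $v$. Put $U_n=\{c_a:a\notin E_v\}$. No $N^n_{n,z}$ RefEX-identifies this class.

Let $M_{n,y}$ identify $c_1,\dots,c_L$ and refute all other functions. In addition, let it refute $c_a$ once a node $u\in y$ with $a\in E_u$ has been visited. If $y\in B(v)$, then every visited $u\in y$ has $E_u\subseteq E_v$. So $M_{n,y}$ RefEX-identifies $U_n$. ■

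### 5.4 All recursive functions

Call $\varphi$ a *Kolmogorov numbering* if every computable numbering of partial recursive functions has a linearly bounded recursive translation into $\varphi$. The next theorem gives, along the powers of two, the cost of the task $(R_n)$. Reliability takes $\log n\pm O(1)$ decodable bits, and refutation takes $\Theta(n)$. For correct help, the first bound parallels Legg's bounds on the size of predictors [15].

▶ **Theorem 12.** *Let $\varphi$ be a Kolmogorov numbering.*

1. *If $\omega(\Gamma_n)\ge n+2$ for all $n$, then $(R_n)\in\mathrm{RelEX}[\Gamma]$. If $(R_n)\in\mathrm{RelEX}[\Gamma]$, then $\omega(\Gamma_n)\ge cn$ for some $c>0$ and all large powers of two $n$.*
2. *If $\omega(\Gamma_n)\ge 2^{n+1}$ for all $n$, then $(R_n)\in\mathrm{RefFIN}[\Gamma]$. If $(R_n)\in\mathrm{RefEX}[\Gamma]$, then $\omega(\Gamma_n)\ge 2^{cn}$ for some $c>0$ and all large powers of two $n$.*

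**Proof.** For RelEX, send the number $j$ of indices $i\le n$ with $\varphi_i$ total. Let $T(x)$ be the least time within which $j$ of the programs $0,\dots,n$ halt on each of $0,\dots,x$. For large $x$, these $j$ programs are exactly the total ones, so Lemma 1(b) applies.

For RefFIN, send a subset of $\{0,\dots,n\}$ consisting of one program for each function of $R_n$. The machine conjectures when exactly one of them fits the data, and refutes when none does.

For the lower bounds, fix machines $M_{n,y}$ satisfying (1). Below we construct $k$ partial functions, uniformly in $n$ and $k$. Take $n=2^{m+d}$ and $k=2^m$, where $d\ge1$. A self-delimiting code for $d$ gives the triples $(d,m,a)$ with $1\le a\le k$ code numbers of size $O(d^22^m)$. So the constructed functions have $\varphi$-indices of size $O(d^22^m)$. For a fixed large $d$ and all $m$, these indices are at most $n$. Then $k=2^{-d}n$, and every constructed function that is total lies in $R_n$. Let $B^*$ be a correct ball for $n$.

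*RelEX.* Let $S$ be the set of $y$ such that every string has a proper extension at which $M_{n,y}$ moves. Reliability gives $B^*\subseteq S$.

For $1\le j\le k$, build $f_j$ in rounds. In round $x$, search for $j$ pairwise disjoint balls and a proper extension of the current string such that each member of these balls

- moves at one of the new prefixes, and
- moves at some proper extension of each of the first $x$ strings.

Then pass to this extension.

Suppose that $\omega(\Gamma_n)\le k$, and let $j$ be the largest number of pairwise disjoint balls inside $S$. Then $f_j$ is total. In all late rounds the balls found lie in $S$, so one of them meets $B^*$. Hence some member of $B^*$ moves infinitely often on $f_j\in R_n$, a contradiction.

*RefEX.* Start with the strings $\sigma_a=(a)$ for $1\le a\le k$. Run one phase for each $F\subseteq\{1,\dots,k\}$, in order of decreasing size. In phase $F$, the strings $\sigma_a$ with $a\notin F$ grow, and the others are frozen. Search for a ball and extensions $\tau_a\supseteq\sigma_a$, $a\in F$, such that each member of the ball

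- outputs $\#$ on every $\tau_a$, and
- outputs $\#$ on none of the growing strings as they stood when the phase opened.

Then replace each frozen $\sigma_a$ by $\tau_a$ and close the phase.

If a phase never closed, the growing functions would lie in $R_n$. Since $R_n$ is finite, $B^*$ would then satisfy the search condition. So all phases close.

If $F$ precedes $F'$, pick $a\in F\setminus F'$. When phase $F'$ opens, all members of the ball found for $F$ output $\#$ on $\sigma_a$, and no member of the ball found for $F'$ does. So the $2^k$ balls are pairwise disjoint. ■

## 6 Conclusions and future work

For the tasks of Definition 3 and each of the four types, Theorem 5 determines all inclusions between the classes defined by finite channels. A machine can be reliable, or refute all non-members, while using far more of its help than it can decode.

Three questions remain. For the tasks $U^\psi$, we have a separation theorem with a small loss, but no exact criterion for inclusion. For refutable identification of $\{0,1\}$-valued functions, we know the worst case over all channels with a given $\omega$, but not the value for each channel. Finally, one may let a refuting machine identify non-members correctly instead of refuting them [20]. The proof of Lemma 6 does not cover this variant, and we do not know its hierarchy.

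## References

1. A. Ambainis, K. Apsītis, R. Freivalds, C. H. Smith: "Hierarchies of probabilistic and team FIN-learning"; Theoretical Computer Science 261 (2001), 91-117.
2. K. Apsītis, R. Freivalds, C. H. Smith: "Asymmetric team learning"; Proceedings of COLT 1997, 90-95.
3. L. Blum, M. Blum: "Toward a mathematical theory of inductive inference"; Information and Control 28 (1975), 125-155.
4. S. Felsner: "On-line chain partitions of orders"; Theoretical Computer Science 175 (1997), 283-292.
5. R. Freivalds: "Finite identification of general recursive functions by probabilistic strategies"; Proceedings of FCT 1979, 138-145.
6. R. Freivalds, R. Wiehagen: "Inductive inference with additional information"; Elektronische Informationsverarbeitung und Kybernetik 15 (1979).
7. R. Freivalds, T. Zeugmann: "On the amount of nonconstructivity in learning recursive functions"; Lecture Notes in Computer Science 6648 (2011), 332-343.
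8. E. M. Gold: "Language identification in the limit"; Information and Control 10 (1967), 447-474.
9. M. Hirt, U. Maurer: "Player simulation and general adversary structures in perfect multiparty computation"; Journal of Cryptology 13 (2000), 31-60.
10. S. Jain, F. Stephan, T. Zeugmann: "On the amount of nonconstructivity in learning formal languages from text"; Information and Computation 281 (2021), 104668.
11. D. J. Kleitman: "On a combinatorial conjecture of Erdős"; Journal of Combinatorial Theory 1 (1966), 209-214.
12. I. Kucevalovs: "On reliability and refutability in nonconstructive identification"; MEMICS'10 Selected Papers, OASIcs, 62-68.
13. I. Kucevalovs, O. Krasts, R. Freivalds, T. Zeugmann: "On the influence of technology on learning processes"; Parallel Processing Letters 24 (2014).
14. C. Lange, G. M. Ziegler: "On generalized Kneser hypergraph colorings"; arXiv:math/0504607.
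15. S. Legg: "Is there an elegant universal theory of prediction?"; Lecture Notes in Computer Science 4264 (2006), 274-287.
16. L. Lovász: "Kneser's conjecture, chromatic number, and homotopy"; Journal of Combinatorial Theory A 25 (1978), 319-324.
17. E. Minicozzi: "Some natural properties of strong identification in inductive inference"; Theoretical Computer Science 2 (1976), 345-360.
18. Y. Mukouchi, S. Arikawa: "Towards a mathematical theory of machine discovery from facts"; Theoretical Computer Science 137 (1995), 53-84.
19. J. Nayak, E. Tuncel, K. Rose: "Zero-error source-channel coding with side information"; IEEE Transactions on Information Theory 52 (2006), 4626-4629.
20. S. Jain, E. Kinber, R. Wiehagen, T. Zeugmann: "On learning of functions refutably"; Theoretical Computer Science 298 (2003), 111-143.
21. L. Pitt, C. H. Smith: "Probability and plurality for aggregations of learning machines"; Information and Computation 77 (1988), 77-92.
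22. M. Plotkin: "Binary codes with specified minimum distance"; IRE Transactions on Information Theory 6 (1960), 445-450.
23. A. Pultr, V. Trnková: "Combinatorial, Algebraic and Topological Representations of Groups, Semigroups and Categories"; North-Holland (1980).
24. K. S. Sarkaria: "A generalized Kneser conjecture"; Journal of Combinatorial Theory B 49 (1990), 236-240.
25. C. E. Shannon: "The zero error capacity of a noisy channel"; IRE Transactions on Information Theory 2 (1956), 8-19.
26. A. Shekhovtsov, N. Vereshchagin, G. Zakharov: "Enumerating complexity revisited"; arXiv:2312.04187.
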